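\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\on}[1]{#1_{\shortparallel}}
\newcommand{\off}[1]{#1_{\perp}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\DeclareMathOperator{\diag}{diag}

\title{On- and Off-Manifold Convergence from a Single Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Haldar, Xing, Song and Lin attribute adversarial vulnerability to the slow
progress of gradient descent along low-variance, or off-manifold, features.
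Their argument rests on a parameter convergence theorem and a loss convergence
theorem for logistic regression and two-layer linear networks. We give a short
proof that applies one classical inequality at three reference points. It yields
the loss theorem and the off-manifold rate for every tolerance, with explicit
constants that do not depend on the off-manifold variance. With such constants it
yields the on-manifold rate for tolerances above a floor that vanishes with this
variance. A three-dimensional example shows that the on-manifold rate is false
without a floor. The same example shows that the iteration counts must be read
as sufficient, since they are not necessary for every run.
\end{abstract}

\section{Introduction}
A classifier with high test accuracy can often be fooled by a very small change
of its input \citep{szegedy}. \citet{haldar24} explain this through
optimization. Suppose the classes overlap in the high-variance (on-manifold)
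features and are separated in the low-variance (off-manifold) ones. The large
variance $\on\sigma^2$ limits the step size, while the small variance
$\off\sigma^2$ governs progress off the manifold. Training may then reach a small
loss long before it reaches the optimal classifier.

Their main results, Theorems 4.2 and 4.3 of that paper, express this through the
ratio $\kappa=\on\sigma^2/\off\sigma^2$. The proof treats the two blocks of
coordinates as separate optimization problems. It uses a change of basis for each
layer, descent bounds for each block and each kind of step, a blockwise
monotonicity lemma, and two Polyak--\L{}ojasiewicz inequalities. Separating the
blocks is the delicate part, as a quadratic already suggests.

\begin{example}
Let $f(a,b)=\frac12(a-\epsilon b)^2+\frac12\epsilon^2b^2$ with $\epsilon$ small.
The curvature is $1$ in $a$ and $2\epsilon^2$ in $b$. Each gradient step pulls
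$a$ towards $\epsilon b$ rather than towards its optimal value $0$, so the fast
coordinate inherits part of the error of the slow one.
\end{example}

We keep the blocks together. Both models perform gradient descent on the same
convex function, and one inequality compares such a step with any reference
point. The optimum as reference point gives the parameter rates. A point between
the iterate and the optimum gives the slow loss rate. The best point with the
initial off-manifold coordinates gives the fast loss rate. In words, we obtain
the following.

\begin{theorem}[Informal version of Theorem~\ref{thm:param}]
The off-manifold error is at most $\delta$ after $O(\kappa\log(1/\delta))$ steps.
The on-manifold error is at most $\delta$ after $O(\log(1/\delta))$ steps,
provided $\delta$ exceeds a floor that tends to zero as $\off\sigma\to0$.
\end{theorem}

\begin{theorem}[Informal version of Theorem~\ref{thm:loss}]
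Let $C$ be the least loss attainable by training only the on-manifold
coefficients. The excess loss falls below any $\delta$ in
$O(\kappa\log(1/\delta))$ steps, and below any $\delta>C$ in a number of steps
independent of $\kappa$.
\end{theorem}

These statements depart from those of \citet{haldar24} in two respects, and
Section~\ref{sec:lower} shows that both departures are forced. First, their
iteration counts are printed as $T=\Omega(\cdot)$, while their proofs argue that
so many steps \emph{suffice}. We prove sufficiency; necessity for every run is
false. Second, their on-manifold count has no floor. If hidden constants may
depend on $\off\sigma$, as their smoothness constant
$c_u=1+\|\E x\|^2/\off\sigma^2$ does, we too obtain that count for every
$\delta$. If the constants must be independent of $\off\sigma$, the count is
false without a floor, and we prove the corrected form above.

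\section{Related Works}
\paragraph{Vulnerability from low-variance directions:}
The model and the rates studied here are due to \citet{haldar24}, as is the idea
of bounding the Hessian by second moments on a compact set. A journal version has
appeared \citep{haldar26}. We have seen only its abstract, and all comparisons
refer to the arXiv text. \citet{melamed} and \citet{rabinovich} derive
vulnerability from the fact that weights do not move in directions orthogonal to
the data. The latter also note that weights move little in directions of small
variance, which is the observation behind our on-manifold bound.

\paragraph{Comparison with a reference point:}
Our optimization tools are classical, and we prove them where they are used.
Lemma~\ref{lem:step} is the prox-gradient inequality of
\citet[Lemma~2.3]{beckteboulle} with the curvature term retained; see also
\citet[Theorem~10.16]{beck}. Comparing with a point on the segment towards the
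optimum follows \citet{nesterov}. The closest work in method is \citet{ji}, who
analyze logistic regression by inserting a chosen reference point into such an
inequality, and who also restrict it to a subspace. \citet{freund} give linear
rates for logistic regression in terms of condition numbers. Our contribution is
the reduction of the two theorems to these tools, together with the corrected
on-manifold rate and the example of Section~\ref{sec:lower}.

\section{Problem Setup}
We recall the setting of \citet{haldar24} and name the constants that appear in
the results.

\subsection{Notation}
A vector in $\R^D=\R^d\times\R^g$ is written $v=(\on v,\off v)$. Norms are
Euclidean, $\|v\|_M^2=v^TMv$, and $\preceq$ is the positive semidefinite order.

\subsection{Assumption on Data Distribution}\label{sec:data}
The label $y\in\{-1,1\}$ equals $1$ with probability $\pi$. Given $y$, the input
$x$ is uniform on a product of two cubes with center $\mu^{(y)}$. The on-manifold
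cube is $y\cdot[-k,l-k]^d$, where $0\le k\le l$, so its coordinates have variance
$\on\sigma^2=l^2/12$. The off-manifold cubes of the two classes are disjoint, and
their coordinates have variance $\off\sigma^2$, where $0<\off\sigma<\on\sigma$.
The second moment of the data is therefore
\begin{equation}\label{eq:M}
M=\E xx^T=M_0+\diag(0,\off\sigma^2\bI_g),\qquad
M_0=\diag(\on\sigma^2\bI_d,0)+\E\,\mu^{(y)}(\mu^{(y)})^T .
\end{equation}

\paragraph{Overlapping coefficient}
The two on-manifold cubes intersect in a cube centered at the origin. It has the
same probability $\nu$ under both classes.

\subsection{Models}\label{sec:models}
Let $\ell(s)=\log(1+e^{-s})$ and $\cL(\theta)=\E\,\ell(y\,\theta^Tx)$. Put
$\beta=\frac14(\on\sigma^2+\max_y\|\mu^{(y)}\|^2)$ and fix a step size
$0<\alpha\le1/\beta$. The parameters range over a compact set $\Gamma$. Let
$\Theta$ be the corresponding compact set of coefficient vectors $\theta$, and
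let $\theta^*$ minimize $\cL$ on $\Theta$.

\subsubsection{Logistic Regression}
The parameter is $\theta$ itself, and a step is
$\theta\leftarrow\theta-\alpha\nabla\cL(\theta)$.

\subsubsection{Two-Layer Linear Network}
The parameter is $(\bA,w)\in\R^{m\times D}\times\R^m$, and $\theta=\bA^Tw$.
Training alternates the steps
\[
w\leftarrow w-\alpha\nabla_w\cL,\qquad
\bA\leftarrow\bA-\alpha_2\nabla_{\bA}\cL,
\]
in this order, with $0\le\alpha_2\max_\Gamma\|w\|^2\le1/\beta$. Before each
$w$-step the factors are orthogonalized, so that $\bA^T\bA=\bI_D$ and $\theta$ is
unchanged. In both models, $\theta^{(t)}$ is the coefficient vector after $t$
steps.

\paragraph{Compactness}
\citet{haldar24} apply bounds valid on $\Gamma$ at every iterate, so they work
under condition (U) below. On data separable through the origin, an unconstrained
run eventually leaves every compact set. We therefore also allow projection, and
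assume either of the following.
\begin{itemize}
\item[(U)] The iterates lie in $\Gamma$ up to the time $T$ under consideration.
\item[(P)] $\Theta$ is convex. After each step, $\theta$ is replaced by its
Euclidean projection onto $\Theta$, represented by a parameter in $\Gamma$.
\end{itemize}

\paragraph{Constants}
Choose $R>0$ with $|\theta^Tx|\le R$ for all $\theta\in\Theta$ and all $x$ in the
support. One $R$ serves every $\off\sigma<\on\sigma$, because the supports are
nested. Let $\lambda$ be the smallest positive eigenvalue of $M_0$, and set
\[
c=\ell''(R)=\frac{e^{-R}}{(1+e^{-R})^2},\qquad
\rho=\frac{c\alpha\on\sigma^2}{2},\qquad
\rho_0=\frac{c\alpha\lambda}{2}.
\]
None of $\beta,R,c,\lambda,\rho,\rho_0$ depends on $\off\sigma$.

\section{Main Results}
\subsection{Motivation}
The time that gradient descent needs to compete with a reference point depends on
the displacement to that point. If the displacement is purely on-manifold, its
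length is controlled by $\on\sigma$ alone, and $\kappa$ cannot enter. We need not
know how the off-manifold coordinates behave along the way. This is why the proof
requires neither formulas for the partial gradients nor monotonicity in each
block.

\subsection{Theorems}
Write $B=\|\theta^{(0)}-\theta^*\|$ and $\Delta_t=\cL(\theta^{(t)})-\cL(\theta^*)$.

\begin{theorem}[Parameter Convergence]\label{thm:param}
Consider the data of Section~\ref{sec:data} and either model of
Section~\ref{sec:models}. Let $\delta>0$ and $\zeta=2B\off\sigma/(c\lambda)$.
\begin{itemize}
\item We have $\|\theta^{(T)}-\theta^*\|^2\le B^2e^{-\rho T/\kappa}$. Hence the
off-manifold and on-manifold errors are both at most $\delta$ when
$T\ge(2\kappa/\rho)\log(B/\delta)$.
\item We have $\|\on\theta^{(T)}-\on\theta^*\|^2\le B^2e^{-\rho_0T}+\zeta$. Hence,
if $\delta^2\ge2\zeta$, the on-manifold error is at most $\delta$ when
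$T\ge(2/\rho_0)\log(2B/\delta)$.
\end{itemize}
Under \textup{(P)}, the second item assumes that $\Theta$ is the product of a set
in the range of $M_0$ and a set in its kernel. Under \textup{(U)}, $\Theta$ is any
compact set.
\end{theorem}

Since $B$ is at most the diameter of $\Theta$, the second item applies to each
fixed $\delta$ once $\off\sigma$ is small enough. The proofs of \citet{haldar24}
have the initial error of a single block in place of $B$. When that error is
nonzero, this changes the count by a term independent of $\delta$. Some
dependence on the other block is unavoidable (take $s=0$ in
Proposition~\ref{prop:example}).

\begin{theorem}[Loss Convergence]\label{thm:loss}
Consider the data of Section~\ref{sec:data} and either model of
Section~\ref{sec:models}. Let
$C=\min\{\cL(\theta):\theta\in\Theta,\ \off\theta=\off\theta^{(0)}\}$ and
$0<\delta\le\Delta_0$. Then $\Delta_T<\delta$ whenever
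\begin{itemize}
\item $T>\min(r_1,r_2)$, if $\delta>C$;
\item $T>r_2$, if $\delta\le C$.
\end{itemize}
Here
\[
r_1=\frac{2R^3}{c\rho}\log\frac{\Delta_0}{\delta-C},\qquad
r_2=\frac{\kappa}{\rho}\log\frac{\Delta_0}{\delta}.
\]
Moreover, $C\ge\nu\,\cL(0,\off\theta^{(0)})\ge c\nu$. In particular,
$C\ge\nu\log2$ when $\off\theta^{(0)}=0$.
\end{theorem}

The loss never increases, so for $\delta>\Delta_0$ every $T$ works.

\paragraph{Length of the fast phase}
The proof gives
\begin{equation}\label{eq:fast}
\cL(\theta^{(T)})\le C+\frac{4R^2}{\alpha\on\sigma^2T}\qquad(T\ge1).
\end{equation}
The tolerance $\delta$ bounds an excess loss, whereas $C$ is a loss, and
compactness keeps $\cL(\theta^*)\ge c$. As a result, $2R^2/\rho$ steps suffice
for all $\delta>C$ at once. This number is at most $r_1$, and it stays bounded as
$\delta\downarrow C$. We display $r_1$ to match the original statement.

\section{Towards matching lower bounds}\label{sec:lower}
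One instance shows how far the theorems can be strengthened. It plays no part in
their proofs. Take
\[
d=1,\quad g=2,\quad l=3,\quad k=1,\quad \pi=\tfrac13,\quad
\off\mu^{(1)}=(2,0),\quad \off\mu^{(-1)}=(1,0),
\]
and let only $\off\sigma$ vary. Run logistic regression with any
$0<\alpha\le1/\beta=4/5$.

\begin{proposition}\label{prop:example}
There are absolute constants $a^*,h>0$ such that the following holds for all
sufficiently small $\off\sigma$. The point $\theta^*=(a^*,0,0)$ minimizes $\cL$ on
$\R^3$, and no run leaves the closed ball $\Theta$ of radius $2$ around it.
\begin{itemize}
\item[(i)] If $\theta^{(0)}=(a^*+s,0,1)$ with $s\in[0,1]$, then for all $T\ge1$,
\begin{gather*}
|\on\theta^{(T)}-\on\theta^*|\ge s\,(4/5)^T+\alpha h\off\sigma^2e^{-2T/\kappa},\\
\|\off\theta^{(T)}-\off\theta^*\|\ge e^{-T/\kappa},\qquad
\Delta_T\ge\tfrac12c\off\sigma^2e^{-2T/\kappa}.
\end{gather*}
\item[(ii)] If $\theta^{(0)}=(a^*,-1,0)$, then
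$\|\theta^{(T)}-\theta^*\|^2\le e^{-\rho_0T}$ for all $T$.
\end{itemize}
\end{proposition}

\paragraph{A floor is necessary}
In (i), on-manifold accuracy $\delta$ takes at least
$\frac\kappa2\log(\alpha h\off\sigma^2/\delta)$ steps. Letting $\delta\to0$ shows
that no bound $O(\log(1/\delta))$ holds for all $\delta$ with a constant
independent of $\kappa$. The earlier proof excludes this behavior through its
monotonicity lemma, which treats the gradient in one block as merely rescaled
when the other block changes. Here the on-manifold gradient is zero at
$(a^*,0,0)$ and negative at $(a^*,0,1)$.

\paragraph{The counts as lower bounds}
By (i), as $\delta\to0$, order $\kappa\log(1/\delta)$ steps are necessary in the
worst case for the off-manifold error and for the loss. At least order
$\log(1/\delta)$ steps are necessary in the worst case on the manifold. By (ii),
the factor $\kappa$ is not necessary for every run. This applies to the loss as
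well, since $\cL$ is Lipschitz uniformly in $\off\sigma$.

\section{Discussion and Conclusion}
Both convergence theorems follow from one estimate for a gradient step. The rates
use only the boundedness of the data and the second moment \eqref{eq:M}, so they
hold for any bounded class-conditional distributions with the same means and
covariances. The cubes matter only for relating $C$ to the overlap $\nu$. We have
not determined the exact order of the on-manifold floor. Theorem~\ref{thm:param}
gives $O(\sqrt{\off\sigma})$, while the example exhibits a slowly decaying error
of order at least $\off\sigma^2$.

\appendix
\section{Proofs}
\subsection{Reduction to Gradient Descent}
Let $G=\nabla\cL(\theta)$. In the network, $\nabla_w\cL=\bA G$ and
$\nabla_{\bA}\cL=wG^T$. The two kinds of step therefore send $\theta$ to
\[
\bA^T(w-\alpha\bA G)=\theta-\alpha G,\qquad
(\bA-\alpha_2wG^T)^Tw=\theta-\alpha_2\|w\|^2G.
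\]
So in both models, step $t$ is a gradient step on $\cL(\theta)$ with some step
size $\eta_t$, followed under (P) by projection. Since $\eta_t=\alpha$ for even
$t$,
\begin{equation}\label{eq:eta}
0\le\eta_t\le1/\beta,\qquad \sum_{t<T}\eta_t\ge\alpha T/2 .
\end{equation}

\subsection{Hessian}
Let $K$ be the convex hull of $\Theta$; the bound $|\theta^Tx|\le R$ extends to
$K$. We have $\nabla^2\cL(\theta)=\E[\ell''(y\,\theta^Tx)\,xx^T]$, where
$\ell''\le1/4$ everywhere and $\ell''\ge c$ on $[-R,R]$. Thus \eqref{eq:M} gives
\begin{equation}\label{eq:hess}
c\off\sigma^2\bI_D\preceq cM\preceq\nabla^2\cL(\theta)\preceq M/4\preceq\beta\bI_D
\qquad(\theta\in K).
\end{equation}

\subsection{Progressive Bound}
\begin{lemma}\label{lem:step}
For every $z\in K$ and $t<T$,
\[
\|\theta^{(t+1)}-z\|^2+2\eta_t\bigl(\cL(\theta^{(t+1)})-\cL(z)\bigr)
\le\|\theta^{(t)}-z\|^2-c\eta_t\|\theta^{(t)}-z\|_M^2 .
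\]
\end{lemma}
\begin{proof}
Write $\theta,\theta^+,\eta$ for $\theta^{(t)},\theta^{(t+1)},\eta_t$. By
Taylor's formula and \eqref{eq:hess},
\begin{align*}
\cL(\theta^+)&\le\cL(\theta)+\langle G,\theta^+-\theta\rangle
 +\tfrac\beta2\|\theta^+-\theta\|^2,\\
\cL(z)&\ge\cL(\theta)+\langle G,z-\theta\rangle+\tfrac c2\|\theta-z\|_M^2 .
\end{align*}
Subtract, multiply by $2\eta$, and use $\eta\beta\le1$:
\[
2\eta\bigl(\cL(\theta^+)-\cL(z)\bigr)\le
2\langle\eta G,\theta^+-z\rangle+\|\theta-\theta^+\|^2-c\eta\|\theta-z\|_M^2 .
\]
Now $\langle\eta G,\theta^+-z\rangle\le\langle\theta-\theta^+,\theta^+-z\rangle$.
Under (U) this is an equality, and under (P) it is the optimality condition of
the projection. The first two terms on the right are therefore at most
$\|\theta-z\|^2-\|\theta^+-z\|^2$.
\end{proof}

\subsection{Convergence Theorems}
Put $\varepsilon_t=\theta^{(t)}-\theta^*$.

\begin{proof}[Proof of Theorem~\ref{thm:param}]
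Take $z=\theta^*$ in Lemma~\ref{lem:step}. Since
$\cL(\theta^{(t+1)})\ge\cL(\theta^*)$,
\begin{equation}\label{eq:contract}
\|\varepsilon_{t+1}\|^2\le\|\varepsilon_t\|^2-c\eta_t\|\varepsilon_t\|_M^2 .
\end{equation}
The first item follows from $M\succeq\off\sigma^2\bI_D$ and \eqref{eq:eta}.

For the second item, let $P$ and $Q$ be the orthogonal projections onto the range
and the kernel of $M_0$, so that $M\succeq\lambda P$. By \eqref{eq:M}, a unit
vector $n$ in the kernel has $\on n=0$ and $\|n\|_M=\off\sigma$. The first fact
gives $\|\on\theta^{(T)}-\on\theta^*\|\le\|P\varepsilon_T\|$. The second, with
$|\ell'|\le1$, gives $|n^T\nabla\cL|\le\E|n^Tx|\le\off\sigma$. Hence
$\|Q\varepsilon_{t+1}-Q\varepsilon_t\|\le\eta_t\off\sigma$; under (P), this uses
that the projection is nonexpansive on each factor of $\Theta$. All errors have
norm at most $B$, so
$\|Q\varepsilon_t\|^2-\|Q\varepsilon_{t+1}\|^2\le2B\eta_t\off\sigma
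=c\lambda\eta_t\zeta$. Adding this to \eqref{eq:contract} yields
\[
\|P\varepsilon_{t+1}\|^2-\zeta\le
(1-c\lambda\eta_t)\bigl(\|P\varepsilon_t\|^2-\zeta\bigr).
\]
The factor lies in $[0,1]$ because $c\lambda\le\beta$. Iterating and using
\eqref{eq:eta} gives $\|P\varepsilon_T\|^2\le B^2e^{-\rho_0T}+\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loss}]
\textbf{The rate $r_2$.}
Let $q=c\off\sigma^2\eta_t\in[0,1]$ and $z=(1-q)\theta^{(t)}+q\theta^*$.
Lemma~\ref{lem:step} and the strong convexity in \eqref{eq:hess} give,
respectively,
\begin{align*}
2\eta_t\bigl(\cL(\theta^{(t+1)})-\cL(z)\bigr)&\le q^2(1-q)\|\varepsilon_t\|^2,\\
2\eta_t\bigl(\cL(z)-(1-q)\cL(\theta^{(t)})-q\cL(\theta^*)\bigr)
&\le-q^2(1-q)\|\varepsilon_t\|^2 .
\end{align*}
Adding them gives $\Delta_{t+1}\le(1-q)\Delta_t$, which is trivial if $\eta_t=0$.
So the loss never increases, and $\Delta_T\le\Delta_0e^{-\rho T/\kappa}$ by
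\eqref{eq:eta}. This is less than $\delta$ for $T>r_2$.

\textbf{The rate $r_1$.}
Fix $z\in K$ and sum Lemma~\ref{lem:step} over $t<T$, dropping its last term. The
squared distances telescope and the loss is monotone, so by \eqref{eq:eta},
\begin{equation}\label{eq:tele}
\cL(\theta^{(T)})\le\cL(z)+\frac{\|\theta^{(0)}-z\|^2}{\alpha T}.
\end{equation}
Let $z$ attain the minimum defining $C$. Then $\theta^{(0)}-z$ is purely
on-manifold, and
\[
\on\sigma^2\|\theta^{(0)}-z\|^2\le\E\bigl((\theta^{(0)}-z)^Tx\bigr)^2\le4R^2 .
\]
This proves \eqref{eq:fast}. On $\Theta$ the loss lies between $\ell(R)$ and
$\ell(-R)=\ell(R)+R$, and $\ell(R)\ge e^{-R}/(1+e^{-R})\ge c$. Hence
$C\ge\cL(\theta^*)\ge c$ and $\Delta_0\le R$. For $T\ge2R^2/\rho$, the last term
of \eqref{eq:fast} is at most $c$, so $\Delta_T\le C$. It remains to check that
$r_1\ge2R^2/\rho$ when $C<\delta\le\Delta_0$, and indeed
\[
\log\frac{\Delta_0}{\delta-C}\ge-\log\Bigl(1-\frac C{\Delta_0}\Bigr)
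\ge\frac C{\Delta_0}\ge\frac cR .
\]

\textbf{The threshold.}
Condition on the event, of probability $\nu$, that $\on x$ lies in the overlap.
Then $\on x$ has mean zero and is independent of $(y,\off x)$, whose law is
unchanged. Jensen's inequality and $\ell\ge0$ give
$\cL(\theta)\ge\nu\,\cL(0,\off\theta)$ for every $\theta$. Finally,
$\cL(0,\off\theta^{(0)})\ge\ell(R)\ge c$, because $(0,\off x)$ lies in the support.
\end{proof}

\begin{remark}
For convex $\Theta$ there is also an on-manifold bound with no floor, no $\kappa$
and no product assumption, at the price of polynomial decay. First-order
optimality of $\theta^*$ and \eqref{eq:hess} give
$\Delta_T\ge\frac c2\on\sigma^2\|\on\theta^{(T)}-\on\theta^*\|^2$. Taking
$z=\theta^*$ in \eqref{eq:tele} then gives
$\|\on\theta^{(T)}-\on\theta^*\|^2\le B^2/(\rho T)$.
\end{remark}

\subsection{Lower Bounds}
\begin{proof}[Proof of Proposition~\ref{prop:example}]
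The off-manifold cubes are disjoint when $\off\sigma<1/\sqrt{12}$. Write
$\theta=(a,p,b)$ and $yx=(u,v,\off\sigma\xi)$. Under either label, $u$ is uniform
on $[-1,2]$ and $\xi$ is uniform on $[-\sqrt3,\sqrt3]$. So $u,v,\xi$ are
independent, with $\E v=\E\xi=0$ and $\E u^2=\E\xi^2=1$. By Jensen's inequality,
\[
\cL(a,p,b)=\E\,\ell(au+pv+\off\sigma b\xi)\ge\E\,\ell(au).
\]
The right side is coercive and convex in $a$, with negative slope at $0$, so it
has a minimizer $a^*>0$. Thus $\theta^*$ is a global minimizer. The gradient step
fixes $\theta^*$, and its Jacobian lies between $0$ and $\bI_3$ everywhere, so it
maps $\Theta$ into itself. By independence, $\partial_p\cL=0$ when $p=0$, and
$\partial_b\cL=0$ when $b=0$. Write $\theta^{(t)}=(a_t,p_t,b_t)$.

(i) Here $p_t=0$ for all $t$. From $0\le\partial_b^2\cL\le\off\sigma^2/4$ we get
$(1-\off\sigma^2/5)b_t\le b_{t+1}\le b_t$. As $\off\sigma^2=3/(4\kappa)$, it
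follows that $e^{-t/\kappa}\le b_t\le1$. This is the off-manifold bound, and
strong convexity gives the bound on $\Delta_T$.

For the on-manifold bound, let $\phi(\tau)=\E[u\,\ell'(a^*u+\tau\xi)]$, so that
$\partial_a\cL(a^*,0,b)=\phi(\off\sigma b)$. We have $\phi(0)=\phi'(0)=0$. Also
$\phi''(0)=\E[u\,\ell'''(a^*u)]<0$, because $\ell'''$ has the opposite sign to its
argument. So there is $h>0$ with $\phi(\tau)\le-h\tau^2$ for all small $\tau$.
Since $\partial_a^2\cL\le1/4$ and $\alpha\le4/5$, whenever $a_t\ge a^*$ we have
\[
a_{t+1}-a^*\ge\tfrac45(a_t-a^*)+\alpha h\off\sigma^2b_t^2 .
\]
Induction gives $a_t\ge a^*$ for all $t$, and then the stated bound.

(ii) Here $b_t=0$ for all $t$, so $\varepsilon_t$ stays in the range of
$M_0=\diag(1,2,0)$. Therefore
$\|\varepsilon_t\|_M^2\ge\lambda\|\varepsilon_t\|^2$, and \eqref{eq:contract}
gives the claim.
\end{proof}

\begin{remark}
The estimates (i) and (ii) also hold for the antipodal means $\off\mu^{(y)}=(y,0)$,
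with the same step size, under (P) with
$\Theta=[a^*-2,a^*+2]\times[-1,0]\times[-1,1]$. Now $v>0$, so $\partial_p\cL<0$
and $\theta^*$ minimizes $\cL$ on this box. In (i) the projection holds $p_t$ at
$0$, and the trajectory is unchanged. In (ii) the range of $M_0$ is still the
$(a,p)$-plane.
\end{remark}

\end{document}
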